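\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[hmargin={26mm,26mm},vmargin={20mm,25mm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Exponential Contraction in Elliptical Pursuit of a Faster Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns pure pursuit of an evader who runs around an ellipse, the pursuer's speed being a fixed fraction $0<n<1$ of the evader's. Yoshihara proved that exactly one solution repeats, in the evader's frame, after each half revolution. He also proved that it attracts the pursuers starting in the elliptical disc uniformly, as well as every pursuer that stays a positive distance from the evader. We give a short proof of this theorem by elementary calculus. One classical identity does two jobs: it excludes capture from inside the disc, and, with one term added, it shows that two uncaptured pursuers approach each other exponentially. The periodic solution is then obtained by comparison with a geometric series. The argument also strengthens the theorem: every solution that is never captured converges, at an explicit exponential rate.
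\end{abstract}

\section{Introduction}\label{sec:intro}
Steering straight at a moving target is among the simplest rules in guidance and in models of predation. When the target is the faster of the two and repeats a closed course, the natural question is what motion the pursuer settles into.

We study this question in the plane, under the following assumptions:
\begin{enumerate}
\item The evader runs counterclockwise around an ellipse with semi-axes $a\ge b>0$, without stopping.
\item The pursuer always heads for the current position of the evader.
\item The pursuer is $n$ times as fast as the evader, where $n$ is a constant and $0<n<1$.
\end{enumerate}
The circular problem goes back to Hathaway \cite{Hathaway}, who found that the limiting path is a concentric circle of radius $na$. Barton and Eliezer \cite{Barton} survey the classical theory. For an ellipse, Yoshihara observed a limiting closed curve numerically \cite{Y24}, and later proved its existence, uniqueness and attractivity \cite[Theorem~11]{Y26}. His is the only earlier proof that we know of.

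That proof starts from the fact that the distance between two pursuers never increases; for this property in CAT(0) spaces, see Jun \cite{Jun}. Monotonicity alone gives no rate, so \cite{Y26} proceeds by compactness. It excludes capture from inside the ellipse by examining the possible angles of approach. It then extends a return map to its singular point, controls the extension by limit curves, and applies Edelstein's fixed-point theorem \cite{Edelstein}. Uniformity comes from Dini's theorem, and pursuers outside the ellipse need a separate subsequence argument.

We replace these steps by two differential inequalities, (A) and (B) below, from which the remaining statements follow quickly. Under assumptions 1--3, the results are these.
\begin{enumerate}
\item[(A)] There is no capture from the closed elliptical disc, the two players being initially apart (Proposition~\ref{prop:nocapture}).
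\item[(B)] As long as neither is captured, two pursuers approach each other exponentially. The rate depends only on $a$, $b$, $n$ and an upper bound for their distances to the evader (Lemma~\ref{lem:contraction}).
\item[(C)] Exactly one solution repeats, in the evader's frame, after each half revolution. Every uncaptured solution converges to it exponentially, and uniformly so for starting points in the disc (Theorem~\ref{thm:main}).
\item[(D)] Its Floquet multipliers have modulus less than one, and their product is given by an integral along the solution (Proposition~\ref{prop:floquet}).
\end{enumerate}
Statements (A) and (D) are due to \cite{Y26}. Statement (C) contains Theorem~11 of that paper and adds a global rate. The new step is (B).

The main device is the quantity $W=\rho(n+\cos\zeta)$, where $\rho$ is the distance between the players and $\zeta$ the angle between their velocities. For an evader on a straight line, $W$ changes at a constant rate, which is a standard way to find the duration of a chase \cite{CS,ST}. On a curved path there is one extra term. It vanishes at a capture, and it is almost a total derivative when two pursuers are almost in line with the evader. These two observations lead to (A) and (B), respectively.

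Several other ingredients are borrowed. From \cite{Y26} we take the coordinates, the half-period symmetry, the idea of comparing the pursuer's depth in the disc with $\rho$, and the identity \eqref{eq:monotone}. All of them are rederived here. Supplementing a non-increasing quantity by a bounded auxiliary function is Matrosov's method; see \cite{Loria,Mazenc}. The passage from exponential contraction to a periodic solution is standard in contraction theory \cite{Lohmiller}.

Section~\ref{sec:formulation} sets up the problem, and Section~\ref{sec:derivation} derives the equations. Sections~\ref{sec:nocapture} and~\ref{sec:periodic} prove (A)--(D). Section~\ref{sec:captured}, which the main theorem does not use, recovers the results of \cite{Y26} on captured solutions. Section~\ref{sec:verification} checks the constants against the circle.

\section{Formulation}\label{sec:formulation}
Identify the plane with $\mathbb{C}$, write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and put
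\[
  q(x+iy):=\frac{x^2}{a^2}+\frac{y^2}{b^2},\qquad K:=\{q\le1\}.
\]
The disc $K$ has diameter $2a$. Let $\bE(t)\in\partial K$ be the evader and $\bP(t)$ the pursuer. Only the ratio of the speeds matters, so we take the evader's arc length as the time $t$ and denote $d/dt$ by a dot. The pursuit law is
\begin{equation}\label{eq:pursuit}
  \dot\bP=\frac{n}{\rho}\,(\bE-\bP),\qquad \rho:=|\bE-\bP|>0 .
\end{equation}
Let $T$ be half the perimeter of the ellipse. Since $\bE(t+T)=-\bE(t)$,
\begin{equation}\label{eq:symmetry}
  t\mapsto-\bP(t+T)\ \text{ is a solution whenever $\bP$ is.}
\end{equation}
A solution has speed $n$, so it has a limit at any finite endpoint of its interval of existence. It can be continued unless that limit is the position of the evader.

\begin{definition}
A maximal solution on $[t_0,t_c)$ is \emph{captured} if $t_c<\infty$, in which case $\rho\to0$ as $t\uparrow t_c$. Following \cite{Y26}, it is \emph{persistently evading} if $t_c=\infty$ and $\liminf_{t\to\infty}\rho>0$.
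\end{definition}

\section{Derivation of the Basic Equations}\label{sec:derivation}
\subsection{Distance and angle}
Write $\dot\bE=e^{i\varphi}$, $\bE-\bP=\rho e^{i\theta}$ and $\zeta:=\varphi-\theta$. The curvature $\kappa:=\dot\varphi$ is smooth, positive and $T$-periodic, with maximum $\kappa_{\max}=a/b^2$, and $\varphi(t+T)=\varphi(t)+\pi$. Resolving $\dot\bE-\dot\bP=e^{i\varphi}-ne^{i\theta}$ along and across $e^{i\theta}$ gives
\begin{equation}\label{eq:polar}
  \dot\rho=\cos\zeta-n,\qquad \rho\dot\theta=\sin\zeta .
\end{equation}
Put $W:=\rho(n+\cos\zeta)$. Then $\dot W=\cos^2\zeta-n^2-\rho(\kappa-\dot\theta)\sin\zeta$, that is,
\begin{equation}\label{eq:W}
  \dot W=1-n^2-\kappa\rho\sin\zeta .
\end{equation}

\subsection{Complex formulation}
The theorem of \cite{Y26} is stated for $z:=\rho e^{i\zeta}=e^{i\varphi}\,\overline{(\bE-\bP)}$, with $\varphi$ as the independent variable. Writing $\kappa=f(\varphi)$ and differentiating, we see that \eqref{eq:pursuit} is equivalent to
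\begin{equation}\label{eq:z}
  \frac{dz}{d\varphi}=\frac1{f(\varphi)}\Bigl(1-n\frac{z}{|z|}\Bigr)+iz,\qquad z\ne0 .
\end{equation}
Here $\varphi\to\infty$ if and only if $t\to\infty$. By the definition of $z$,
\begin{equation}\label{eq:dictionary}
  |z|=\rho,\qquad |z_1-z_2|=|\bP_1-\bP_2|,\qquad
  z\text{ is $\pi$-periodic in }\varphi\iff\bP(t+T)\equiv-\bP(t).
\end{equation}
We use $z$ only to state results. The proofs deal with $\bP$.

\section{Analysis of the Dynamical System}\label{sec:analysis}
Throughout, $a\ge b>0$ and, except in Remark~\ref{rem:fast}, $0<n<1$.

\subsection{No Capture from the Disc for $n<1$}\label{sec:nocapture}

\begin{proposition}[no capture from $K$]\label{prop:nocapture}
A solution with $\bP(t_0)\in K\setminus\{\bE(t_0)\}$ is not captured, and $q(\bP(t))<1$ for all $t>t_0$.
\end{proposition}

\begin{proof}
Let $\eta:=1-q(\bP)=q(\bE)-q(\bP)$. By the strict convexity of $q$ and by \eqref{eq:pursuit}, we have $\eta>\langle\nabla q(\bP),\bE-\bP\rangle=-\rho\dot\eta/n$, that is,
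\begin{equation}\label{eq:eta}
  \dot\eta>-\frac{n}{\rho}\,\eta .
\end{equation}
Thus $\eta\exp\int_{t_0}^t n/\rho$ is strictly increasing, and $\eta>0$ after $t_0$ for as long as the solution exists.

Suppose that capture occurs at $t_c$. As $t\uparrow t_c$ we have $W\to0$ and, by \eqref{eq:W}, $\dot W\to1-n^2>0$. Hence $W<0$ on some interval $(t_1,t_c)$. There $\cos\zeta<-n$, so $\dot\rho<-2n$, and \eqref{eq:eta} gives
\[
  \frac{d}{dt}\log\frac{\eta^2}{\rho}>\frac{-2n-\dot\rho}{\rho}>0 .
\]
So $\eta^2/\rho$ is positive and increasing. But $\eta\le\rho\max_K|\nabla q|$, so $\eta^2/\rho\to0$ as $t\uparrow t_c$, a contradiction.
\end{proof}

\subsection{Periodic Solution for $n<1$}\label{sec:periodic}

\subsubsection{An exponential contraction estimate}
The idea of the next lemma is as follows. The distance between two pursuers can shrink slowly only while the line through them barely turns and points almost at the evader. During such a time the last term of \eqref{eq:W}, which equals $-\kappa\rho^2\dot\theta$, is nearly the derivative of a bounded function. After subtracting that function from $W$, we have a bounded quantity growing at a rate close to $1-n^2$, and this cannot go on for long.

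For $R>0$ put
\begin{equation}\label{eq:constants}
  C(R):=4+7R\kappa_{\max}+R^2\max|\dot\kappa|,\qquad
  c(R):=\frac{n(1-n^2)^2}{2R\,C(R)^2}.
\end{equation}

\begin{lemma}[exponential contraction]\label{lem:contraction}
Let $\bP_1,\bP_2$ solve \eqref{eq:pursuit} on $[t_0,t_1]$, and let $\ell:=|\bP_1-\bP_2|$.
\begin{enumerate}
\item[\textup{(a)}] The distance $\ell$ is non-increasing.
\item[\textup{(b)}] If $\rho_1+\rho_2\le R$ on $[t_0,t_1]$, then $\ell(t_1)\le3\,e^{-c(R)(t_1-t_0)}\,\ell(t_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $u_j:=e^{i\theta_j}$ we have
\begin{equation}\label{eq:difference}
  \bP_2-\bP_1=\rho_1u_1-\rho_2u_2,\qquad \dot\bP_2-\dot\bP_1=-n(u_1-u_2).
\end{equation}
Taking the inner product of these two vectors gives
\begin{equation}\label{eq:monotone}
  \frac{d}{dt}\,\ell^2=-n(\rho_1+\rho_2)\,|u_1-u_2|^2\le0 .
\end{equation}

(b) We may assume $\ell(t_1)>0$, so that $\ell>0$ throughout. Let $\rho,\theta,\zeta,W$ refer to $\bP_1$, and put
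\[
  \bP_2-\bP_1=\ell e^{i\beta},\qquad \gamma:=\theta-\beta,\qquad
  \varepsilon:=\frac{(\rho_1+\rho_2)\,|u_1-u_2|}{\ell}.
\]
The component of the first equation of \eqref{eq:difference} across $u_1$ gives $\ell\,|\sin\gamma|\le\rho_2|u_1-u_2|$. The component of the second across $e^{i\beta}$ gives $\ell\,|\dot\beta|\le n|u_1-u_2|$. Together with \eqref{eq:monotone}, these yield
\begin{equation}\label{eq:small}
  |\sin\gamma|\le\varepsilon,\qquad \rho\,|\dot\beta|\le\varepsilon,\qquad
  \varepsilon^2\le-\frac{2R}{n}\,\frac{\dot\ell}{\ell}.
\end{equation}
Now consider
\[
  F:=W+\tfrac12\kappa\rho^2\sin2\gamma .
\]
By \eqref{eq:W}, $\rho\dot\theta=\sin\zeta$ and $1-\cos2\gamma=2\sin^2\gamma$,
\[
  \dot F=1-n^2-2\kappa\rho\sin\zeta\,\sin^2\gamma
  +\bigl(\kappa\rho\dot\rho+\tfrac12\dot\kappa\rho^2\bigr)\sin2\gamma
  -\kappa\rho^2\dot\beta\cos2\gamma .
\]
By \eqref{eq:small} and $|\dot\rho|\le2$, the last three terms are bounded in absolute value by $2R\kappa\varepsilon$, $(4R\kappa+R^2|\dot\kappa|)\varepsilon$ and $R\kappa\varepsilon$. Write $C=C(R)$. The inequality of arithmetic and geometric means, followed by \eqref{eq:small}, gives
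\[
  \dot F\ \ge\ 1-n^2-C\varepsilon
  \ \ge\ \frac{1-n^2}{2}-\frac{C^2\varepsilon^2}{2(1-n^2)}
  \ \ge\ \frac{1-n^2}{2}+M\,\frac{\dot\ell}{\ell},
  \qquad M:=\frac{RC^2}{n(1-n^2)} .
\]
Finally $2|F|\le4R+R^2\kappa_{\max}\le RC\le M$. Integrating over $[t_0,t_1]$ and dividing by $M$, we obtain
\[
  \log\frac{\ell(t_1)}{\ell(t_0)}\le1-c(R)(t_1-t_0),
\]
which proves (b) because $e<3$.
\end{proof}

The lemma needs no lower bound on $\rho_1$ or $\rho_2$. Close approaches to the evader therefore require no separate treatment below.

\subsubsection{Existence, uniqueness and attractivity}

\begin{theorem}[existence, uniqueness and exponential attractivity]\label{thm:main}
Let $a\ge b>0$ and $0<n<1$, and let $c(\cdot)$ be given by \eqref{eq:constants}.
\begin{enumerate}
\item[\textup{(i)}] Equation \eqref{eq:z} has exactly one $\pi$-periodic solution $z^*$. Its pursuer satisfies $q(\bP^*)<1$, and $0<r^*\le|z^*|\le2a$, where $r^*:=\min|z^*|$. In particular, $z^*$ is persistently evading.
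\item[\textup{(ii)}] A solution with $\bP(t_0)\in K\setminus\{\bE(t_0)\}$ at some time $t_0$ is not captured, and
\[
  |z-z^*|\le6a\,e^{-c(4a)(t-t_0)}\qquad(t\ge t_0).
\]
Thus $|z-z^*|\to0$ uniformly over all such initial positions.
\item[\textup{(iii)}] Every solution that is not captured, and in particular every persistently evading solution, satisfies
\[
  |z-z^*|\le3\ell_0\,e^{-c(4a+\ell_0)(t-t_0)}\qquad(t\ge t_0),
\]
where $\ell_0$ is the value of $|z-z^*|$ at the initial time $t_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: existence.} Let $\bP$ be the solution with $\bP(0)=0$. By Proposition~\ref{prop:nocapture} and \eqref{eq:symmetry}, the curves
\[
  \bP^{(k)}(t):=(-1)^k\,\bP(t+kT),\qquad k=0,1,2,\dots,
\]
are solutions on $[0,\infty)$ with values in $K$. Lemma~\ref{lem:contraction}(b) with $R=4a$ gives
\[
  \bigl|\bP^{(k+1)}(t)-\bP^{(k)}(t)\bigr|
  =\bigl|\bP^{(1)}(t+kT)-\bP^{(0)}(t+kT)\bigr|\le6a\,e^{-c(4a)kT}.
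\]
Hence $\bP^{(k)}$ converges to an $n$-Lipschitz curve $\bP^*$ in $K$ with $\bP^*(t+T)=-\bP^*(t)$. We use this relation to extend $\bP^*$ to all of $\mathbb{R}$.

Since $\bE$ has speed $1>n$, there is a time $s\ge0$ with $\bP^*(s)\ne\bE(s)$. By Proposition~\ref{prop:nocapture}, the solution $\widetilde\bP$ with $\widetilde\bP(s)=\bP^*(s)$ exists on $[s,\infty)$ and has $q(\widetilde\bP)<1$ after $s$. By Lemma~\ref{lem:contraction}(a),
\[
  \bigl|\bP^{(k)}(t)-\widetilde\bP(t)\bigr|\le\bigl|\bP^{(k)}(s)-\bP^*(s)\bigr|\longrightarrow0\qquad(t\ge s),
\]
so $\bP^*=\widetilde\bP$ on $[s,\infty)$. By the symmetry, $\bP^*$ is a solution with $q(\bP^*)<1$ on all of $\mathbb{R}$. The corresponding $z^*$ is $\pi$-periodic by \eqref{eq:dictionary}. Its modulus $\rho^*$ is continuous, periodic, positive and at most $\operatorname{diam}K=2a$, which gives the bounds in (i).

\textbf{Step 2: attractivity and uniqueness.} Compare a given solution with $\bP^*$ by Lemma~\ref{lem:contraction}(b). In case (ii) the solution is not captured and stays in $K$ by Proposition~\ref{prop:nocapture}, so $\ell(t_0)\le2a$ and we may take $R=4a$. In case (iii), Lemma~\ref{lem:contraction}(a) gives $\rho\le\rho^*+\ell_0$, so we may take $R=4a+\ell_0$. Finally, the distance from any $\pi$-periodic solution to $z^*$ is periodic and tends to zero by (iii), so it vanishes.
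\end{proof}

This completes the proof of the main theorem. Two further consequences need no new argument.

\begin{remark}\label{rem:dichotomy}
By (iii), an uncaptured solution has $\liminf\rho=r^*>0$. So for $0<n<1$ every solution is either captured or persistently evading. This dichotomy is left undecided in \cite[after Definition~1]{Y26}.
\end{remark}

\begin{remark}\label{rem:convex}
Let $K$ be any strictly convex body whose boundary is a regular $C^3$ curve of length $L$, and keep $0<n<1$. Place the origin in the interior of $K$ and let $q$ be the square of the gauge function of $K$, which is $C^1$ and strictly convex. The proofs of Proposition~\ref{prop:nocapture} and Lemma~\ref{lem:contraction} apply unchanged. In the proof of Theorem~\ref{thm:main}, take $\bP^{(k)}(t):=\bP(t+kL)$ and replace $2a$ by $\operatorname{diam}K$. It follows that \eqref{eq:pursuit} has exactly one $L$-periodic solution, and that the other conclusions of (i)--(iii) hold with the same replacement. For this class of curves, this gives the extension of the theorem asked for under ``Future Work'' in \cite{Y26}.
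\end{remark}

\subsubsection{The Floquet multipliers}
Since Lemma~\ref{lem:contraction} already contains a rate, the hyperbolicity proved in \cite[Proposition~12]{Y26} follows by differentiation.

\begin{proposition}[hyperbolicity]\label{prop:floquet}
Let $a\ge b>0$ and $0<n<1$. The Floquet multipliers of $z^*$ satisfy
\[
  |m_1|,|m_2|\le e^{-c(4a)T}<1,\qquad m_1m_2=e^{-nI},\qquad
  I:=\int_0^T\frac{dt}{\rho^*}\in\Bigl[\frac{T}{2a},\frac{T}{r^*}\Bigr].
\]
\end{proposition}

\begin{proof}
By the definition of $z$, the period map of \eqref{eq:z} is conjugate by an isometry to $\Phi:\bP(0)\mapsto-\bP(T)$. This map is smooth near its fixed point $\bp^*:=\bP^*(0)$, which is interior to $K$. For $\bp$ in the interior of $K$, Proposition~\ref{prop:nocapture} and Lemma~\ref{lem:contraction}(b) give $|\Phi^k(\bp)-\bp^*|\le3e^{-c(4a)kT}|\bp-\bp^*|$. Hence $\|D\Phi(\bp^*)^k\|\le3e^{-c(4a)kT}$ for every $k$, which bounds the eigenvalues. The vector field in \eqref{eq:pursuit} has divergence $-n/\rho$, and $\bp\mapsto-\bp$ has determinant $1$, so Liouville's formula gives $\det D\Phi(\bp^*)=e^{-nI}$. The bounds on $I$ come from Theorem~\ref{thm:main}(i).
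\end{proof}

\subsection{Captured Solutions}\label{sec:captured}
Theorem~\ref{thm:main}(iii) must exclude captured solutions, because they exist \cite[Proposition~8]{Y26}. For completeness we reprove that result. The shooting argument is the one in \cite{Y26}. For the asymptotics we follow the turning rate $\dot\theta$ instead of a normalized depth.

\begin{proposition}[capture from outside $K$]\label{prop:capture}
Let $a\ge b>0$ and $0<n<1$. Fix $t_0$ and $\delta\in(0,\pi/2)$, and put $\Delta:=\pi-\zeta$. For all sufficiently small $\rho_0>0$, some solution with $\rho(t_0)=\rho_0$ stays in the strip $0\le\Delta\le\delta$ for as long as it exists. Every such solution is captured and satisfies, at time $t_0$,
\[
  \Delta=\frac{\kappa(t_0)}{2+n}\,\rho_0+O(\rho_0^2),\qquad
  q(\bP)-1=\frac{n}{2+n}\,q(e^{i\theta})\,\rho_0^2+O(\rho_0^3).
\]
\end{proposition}

\begin{proof}
Put $\omega:=\dot\theta=\sin\Delta/\rho$. In the strip, $\dot\rho=-(n+\cos\Delta)\in(-2,-n)$ and $\dot\Delta=\omega-\kappa$. If $\rho_0\kappa_{\max}<\sin\delta$, a solution reaching either edge crosses it transversally outward. The initial values $\Delta\in[0,\delta]$ whose solutions first exit through the lower edge and through the upper edge therefore form two disjoint relatively open sets. These contain $0$ and $\delta$, respectively, so by connectedness some solution never exits.

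Any solution that never exits is captured at a time $t_c\le t_0+\rho_0/n$. Since $\rho\le2(t_c-t)$, the variable $\sigma:=\int_{t_0}^t dt/\rho$ runs over $[0,\infty)$, and
\[
  \frac{d\Delta}{d\sigma}=\sin\Delta-\kappa\rho,\qquad
  \frac{d\omega}{d\sigma}=(n+2\cos\Delta)\,\omega-\kappa\cos\Delta .
\]
If $\omega>\kappa_{\max}$ at some time $t_1$, then $\omega$ and $\Delta$ increase from then on. This gives $d\Delta/d\sigma\ge\sin\Delta(t_1)-\kappa_{\max}\rho(t_1)>0$, which is incompatible with $\Delta\le\delta$. Hence $0\le\omega\le\kappa_{\max}$. It follows that $\Delta=O(\rho_0)$ and
\[
  \frac{d\omega}{d\sigma}=(2+n)\,\omega-\kappa(t_0)+O(\rho_0),
\]
uniformly in $\sigma$. Multiplying by $e^{-(2+n)\sigma}$ and integrating over $[0,\infty)$ gives $\omega(t_0)=\kappa(t_0)/(2+n)+O(\rho_0)$. As $\sin\Delta=\rho\omega$, this proves the first formula.

For the second, $\nabla q(\bE)$ is a multiple of the outward normal $-ie^{i\varphi}$. Differentiating $q(\bE)=1$ twice shows that the factor is $2q(e^{i\varphi})/\kappa$. Expanding $q(\bE-\rho e^{i\theta})$ therefore gives
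\[
  q(\bP)-1=\rho^2\Bigl(q(e^{i\theta})-\frac{2\omega}{\kappa}\,q(e^{i\varphi})\Bigr).
\]
It remains to insert the value of $\omega(t_0)$ and $e^{i\varphi}=-e^{i\theta}+O(\rho_0)$.
\end{proof}

\begin{remark}\label{rem:fast}
The remaining main result of \cite{Y26} concerns $n>1$ and, as noted there, is immediate from \eqref{eq:polar}. Since $\dot\rho\le1-n$, capture occurs within time $\rho(t_0)/(n-1)$, during which $\varphi$ advances by at most $a\rho(t_0)/(b^2(n-1))$.
\end{remark}

\section{Verification in the Circular Case}\label{sec:verification}
For $a=b=1$ the periodic solution is the equilibrium $\cos\zeta=n$, $\rho=\sin\zeta=\sqrt{1-n^2}$. The linearization of \eqref{eq:polar} there has the characteristic equation
\[
  \lambda^2+\frac{n}{\sqrt{1-n^2}}\,\lambda+1=0 .
\]
Since $T=\pi$, this gives $m_1m_2=\exp(-n\pi/\sqrt{1-n^2})$, in agreement with Proposition~\ref{prop:floquet}. Both roots have real part at most $-\tfrac12n\sqrt{1-n^2}$, whereas \eqref{eq:constants} gives $c(4)=n(1-n^2)^2/8192$. Our rate is thus consistent with the exact one, though far from sharp. The exact rate tends to zero both as $n\to0$ and as $n\to1$, so no positive rate is valid for all $n\in(0,1)$.

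\section{Conclusion}
For an evader on an ellipse and $0<n<1$, the identity $\dot W=1-n^2-\kappa\rho\sin\zeta$ governs both capture and long-time behavior. Just before a capture it forces $\dot\rho<-2n$, which convexity rules out inside the disc. For a pair of pursuers it turns the monotonicity of their distance into exponential decay. The existence, uniqueness and hyperbolicity of the periodic solution, and the convergence to it of all uncaptured solutions, follow from these two facts.

\section{Future Work}
Two questions remain. The first is to find the best rate in Lemma~\ref{lem:contraction}. The second, raised in \cite{Y26}, is to bound $r^*$ from below explicitly in terms of $a$, $b$ and $n$. Our proof does not need such a bound and does not provide one.

\end{document}
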